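# Convergence of the Physarum Dynamic for Semi-Definite Programming from a Feasible Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karrenbauer, Kamkari and Sharifi proposed a Physarum dynamic for semi-definite programs with cost matrix $C\succeq0$. They claimed that it reaches an optimum under four conditions, and their argument depends on a conjecture. We prove the claim without the conjecture and without one of the conditions. If $X(0)$ is feasible and $Null(C)\subseteq Null(X(0))$, the dynamic exists for all time and converges to an optimum among the feasible matrices that vanish on $Null(X(0))$. The reason is that the eigenvalues and eigenvectors of $X(t)$ cannot oscillate, which makes the Lagrange multipliers dual feasible up to an integrable error. We include a full proof of the required non-oscillation theorem for bounded semialgebraic gradient trajectories, adapted from work of Ding.

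## 1 Introduction

The slime mold Physarum Polycephalum can be modelled as an electrical network whose conductances adapt to the current [1]. The directed form of this model is $\dot x=q(x)-x$, where $q(x)$ is the solution of $Af=b$ of least energy $\sum_i c_if_i^2/x_i$. It solves linear programs with positive costs [2, 3].

Karrenbauer, Kamkari and Sharifi [4] extended the model to the semi-definite program (SDP)

$$\min\{tr(CX)\mid tr(A_\ell X)=b_\ell\ \ \forall\ell\in[m],\ X\succeq0\},\qquad C\succeq0,\tag{1}$$

with symmetric $A_\ell$. Their main statement, Claim 2.1, is convergence to an optimum. Its proof assumes their Conjecture 5.3 and treats the limit as having the same rank as $X(0)$. The later version [5] proves optimality of this dynamic when all equilibria are positive definite, and leaves the general case as a conjecture. We know of no earlier complete proof.

Our argument about SDPs takes about a page and needs no description of the equilibria. It rests on one fact: a bounded gradient trajectory of a rational function cannot enter and leave a semialgebraic set forever. This is the hard step, so we prove it from textbook semialgebraic geometry.

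We claim no novelty for that fact. The question goes back to Moussu and Kurdyka [6, 7]. Ding [8] settled it for potentials that are analytic at the limit point, which ours need not be, and the preprint [9] treats definable potentials. Our proof follows Ding's plan. The approximating graph, the ball and sphere coordinates, Lemmas 6.1 and 6.2, and the barriers extended from spheres to balls all come from [8]. The curve of least slope is Kurdyka's [6], and the truncated energy follows Do, Jentzen and Kuckuck [10]. No result of these papers is assumed.

Section 2 states the theorems. Section 3 solves the update problem and writes the dynamic as a gradient flow. Sections 4 and 5 prove feasibility and convergence, and Section 6 proves non-oscillation.

## 2 The Dynamic and the Main Result

The convergence conditions of [4] are the following.

- (CC.1) $X(0)\succeq0$.
- (CC.2) $Null(C)\subseteq Null(X(0))$.
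- (CC.3) The matrix $C^\dagger_{(k_0)}=UU^T$, with $U$ as below, satisfies the linear constraints.
- (CC.4) $X(0)$ satisfies the linear constraints.

Let $k_0$ be the rank of $X(0)$, and let $\mathcal S$ be the space of symmetric $F$ with $Null(X(0))\subseteq Null(F)$. By (CC.2), $C$ is positive definite on the range of $X(0)$. So each $X\succeq0$ of rank $k_0$ in $\mathcal S$ can be written $U\Lambda U^T$, with $U^TCU=I_{k_0}$ and $\Lambda=diag(\lambda_i)\succ0$.

The **energy** of $F=U\tilde FU^T$ is $\sum_{i,j}2\tilde F_{ij}^2/(\lambda_i+\lambda_j)$. The **update problem** asks for the matrix $Q(X)\in\mathcal S$ of least energy that satisfies the linear constraints. The dynamic is

$$\dot X=Q(X)-X.\tag{2}$$

**Theorem 2.1.** *Let $C\succeq0$ and assume (CC.1), (CC.2) and (CC.4). Then the solution of (2) exists for all $t\ge0$, is feasible, and has rank $k_0$. It converges to an optimum solution of*

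$$\min\{tr(CF)\mid tr(A_\ell F)=b_\ell\ \ \forall\ell\in[m],\ F\succeq0,\ Null(X(0))\subseteq Null(F)\}.$$

This contains Claim 2.1 of [4].

On a time interval $[0,T)$ with $T\le\infty$, *eventually* means for all $t$ near $T$, and *frequently* means at times arbitrarily near $T$.

**Theorem 2.2** (Non-oscillation). *Let $f$ be semialgebraic and analytic on an open set $\mathcal U\subseteq\mathbb R^N$, and let $x:[0,T)\to\mathcal U$ be a bounded solution of $\dot x=-\nabla f(x)$. For every semialgebraic set, $x(t)$ is eventually inside it or eventually outside it.*

## 3 The Update Problem

The substitution $F=U(0)\hat FU(0)^T$ reduces Theorem 2.1 to the case $C=I$ and $X(0)\succ0$, which we assume from now on. The matrix $U$ is then orthogonal. After deleting redundant constraints, the $A_\ell$ are linearly independent.

The energy is $tr(F\,G^{-1}(F))$ for the conductance $G(Z)=\frac12(XZ+ZX)$. Lagrange multipliers give $Q=G(\sum_\ell p_\ell A_\ell)$, where $Mp=b$ and the matrix $M_{ij}=tr(A_iXA_j)$ is positive definite. In terms of the dual slack $S=I-\sum_\ell p_\ell A_\ell$, the dynamic is

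$$\dot X=-\tfrac12(SX+XS).\tag{3}$$

Let $[0,T)$ be its maximal interval of existence in the positive definite cone.

**Lemma 3.1.** *On $[0,T)$, $X(t)$ is feasible and bounded. For every feasible $F$,*

$$tr(SF)=tr F-b^Tp,\qquad b^Tp\ge0,\qquad \tfrac d{dt}trX=b^Tp-trX\le0.\tag{4}$$

*Proof.* Each residual $r=tr(A_\ell X)-b_\ell$ satisfies $\dot r=-r$, so it stays zero. The two identities follow from the definition of $S$ and (3). Also $b^Tp=p^TMp\ge0$, and

$$0\le tr(SXS)=trX-2b^Tp+p^TMp=trX-b^Tp.\qquad\square$$

The next proof uses the factorization of Burer and Monteiro [11] and Fletcher's multiplier function [12].

**Lemma 3.2.** *For every semialgebraic function $\varphi$, the function $\varphi(X(t))$ is eventually smooth and monotone.*

*Proof.* Solve $\dot V=-\frac12SV$ with $V(0)=X(0)^{1/2}$. By (3), $X=VV^T$, so $V$ is bounded. On invertible matrices define the rational function

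$$f(V)=\tfrac14\Big(tr(VV^T)-\sum_\ell p_\ell(VV^T)\,\big(tr(A_\ell VV^T)-b_\ell\big)\Big).$$

Along the trajectory the derivatives of $p$ are multiplied by zero residuals, so $\nabla f=\frac12SV$. Hence Theorem 2.2 applies to $V$.

Partition the domain of $\varphi$ into finitely many semialgebraic manifolds on which $\varphi$ is smooth. Eventually $X(t)$ stays in one of them. There $\frac d{dt}\varphi(X)$ is a semialgebraic function of $X$, so its sign is eventually constant. $\square$

## 4 Feasibility of $X(t)$ and of the Multipliers

We first show that the multipliers are almost dual feasible, and then deduce that $X(t)$ never loses rank.

**Lemma 4.1.** *There are $t_0<T$ and an integrable function $\varepsilon\ge0$ on $[t_0,T)$ with $S(t)\succeq-\varepsilon(t)I$.*

*Proof.* Choose the decomposition $X=U\Lambda U^T$ semialgebraically. By Lemma 3.2, the entries of $U$ and $\Lambda$ are smooth and monotone from some time $t_0$ on. Since $U$ is bounded, the skew matrix $\Theta=U^T\dot U$ is integrable. Since $\ln\lambda_i$ is bounded above, the positive part $(\dot\lambda_i/\lambda_i)_+$ is integrable.

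With $\tilde S=U^TSU$, equation (3) reads

$$-\tfrac12(\lambda_i+\lambda_j)\tilde S_{ij}=\dot\lambda_i\delta_{ij}+(\lambda_j-\lambda_i)\Theta_{ij}.$$

Thus $\tilde S_{ii}=-\dot\lambda_i/\lambda_i$, and $|\tilde S_{ij}|\le2|\Theta_{ij}|$ for $i\ne j$. By diagonal dominance we may take $\varepsilon=\sum_i(\dot\lambda_i/\lambda_i)_++2\sum_{i\neq j}|\Theta_{ij}|$. $\square$

**Corollary 4.2.** $T=\infty$.

*Proof.* Let $\mu>0$ be the least eigenvalue of $X(0)$. Lemma 4.1 and (4) give

$$\mu\,trS\le tr\big((S+\varepsilon I)X(0)\big)\le(1+\varepsilon)\,trX(0).$$

The work function $\ln\det X$ of [4] has derivative $-trS$. If $T$ were finite, it would therefore be bounded below. Then $X$ would stay in a compact subset of the positive definite cone, contradicting the maximality of $T$. $\square$

## 5 Convergence of the Dynamic

*Proof of Theorem 2.1.* The entries of $X(t)$ are bounded and eventually monotone, so $X(t)$ converges to a feasible $X^*$. Let $F$ be feasible. Lemma 4.1 and (4) give $b^Tp\le(1+\varepsilon)trF$, and hence

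$$trX^*-trF\ \le\ trX(t)-trF\ \le\ \varepsilon(t)\,trF-\tfrac d{dt}trX(t).$$

The left side is constant and the right side is integrable on $[t_0,\infty)$. Therefore $trX^*\le trF$. $\square$

## 6 Non-Oscillation

This section proves Theorem 2.2 and has its own notation. It has three stages:

- We write $x=P(q)+a(q)y$, with a moving centre $P$ and radius $a$, and show that $y$ has finite length if $q$ does not oscillate (Sections 6.1–6.3).
- We construct such coordinates when $x$ is close to a graph (Section 6.4).
- We find the graph by induction on its dimension (Section 6.5).

Sets and functions are semialgebraic, except for functions of time and one explicit logarithm. We use the following standard facts [13, 14]:

- First-order definitions and choices can be made semialgebraically.
- Sets and functions have cylindrical decompositions into analytic pieces, whose number is bounded in families.
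- The frontier $\bar Y\setminus Y$ has smaller dimension than $Y$.
- Functions of one variable grow at most polynomially.
- A bounded function that is continuous in its last variable is jointly continuous over a dense open set of the other variables.

### 6.1 Types

A **type** $\mathfrak p$ on $\mathbb R^d$ is an ultrafilter of semialgebraic sets with no nowhere dense member. A statement holds *along $\mathfrak p$* if it holds on some member. Along $\mathfrak p$, every function is analytic, has constant sign, and has a limit in $[-\infty,\infty]$.

The symbols $\lesssim$, $O$ and $o$ are meant along $\mathfrak p$, uniformly in any other variables. We write $q(t)\to\mathfrak p$ if $q(t)$ eventually lies in each member. Put $d_\Omega(q)=\min(1,dist(q,\mathbb R^d\setminus\Omega))$.

**Lemma 6.1.** *For every function $G$ there is $\Omega\in\mathfrak p$ with $d_\Omega|DG|\lesssim|G|$. Hence a displacement of size $o(d_\Omega)$ changes $G$ by a factor $1+o(1)$.*

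*Proof.* We may assume $G\ne0$. Put $\lambda_j=|\partial_jG/G|$. Take an open member $\Omega$ on which $G$ and all $\partial_jG$ and $\partial_j\lambda_j$ are analytic and of constant sign.

From $q\in\Omega$, move a distance $d_\Omega/2$ parallel to the $j$th axis, in a direction in which $\lambda_j$ does not decrease. Then $G$ is multiplied or divided by at least $\exp(d_\Omega\lambda_j/2)$. If $d_\Omega\lambda_j$ were unbounded, we could choose $q(s)$ with $d_\Omega\lambda_j\ge s$. The factor would then be a semialgebraic function of $s$ with exponential growth, which is impossible. $\square$

A **scale** is a function $a>0$ with $a\lesssim d_\Omega$ for every $\Omega\in\mathfrak p$, and with $a\to0$ if $d>0$. A **gauge** is a finite sum $R(v)=\sum_j|D\psi_j\,v|$ with bounded functions $\psi_j(q)$. Applying Lemma 6.1 to $G$ and to $\psi_j-\lim\psi_j$ gives

$$a|DG|\lesssim|G|,\qquad aR(v)=o(|v|).\tag{5}$$

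**Lemma 6.2.** *Let $G,\beta,\gamma$ be defined on a set of pairs $(q,y)$ with $y$ bounded. Suppose that $dG=\beta\cdot dq+\gamma\cdot dy$ along all $C^1$ curves in this set. Then:*

*(i) $a|\beta|\lesssim|G|+|\gamma|$.*

*(ii) If $G$ is bounded, then $|\beta\cdot v|\le(1+|\gamma|)R(v)$ for some gauge $R$. If $G=0$, then $|\beta\cdot v|\le|\gamma|R(v)$ for some gauge $R$.*

*Proof.* Assume $d>0$, since otherwise there is nothing to prove. On a section $y=y(q)$, with $\hat G(q)=G(q,y(q))$, we have

$$\beta\cdot v=D\hat G\,v-\gamma\cdot Dy\,v.\tag{6}$$

By (5), part (i) holds on each section. Let $\mu(q)$ be the infimum of $(|G|+|\gamma|)/(a|\beta|)$ over those $y$ with $\beta\neq0$. Choosing a section on which the quotient is below $\mu+a$ gives $\mu+a\gtrsim1$. Since $a\to0$, this proves (i).

For (ii), let $m=1+|\gamma|$ or $m=|\gamma|$, respectively. By (i), $\beta=0$ where $m=0$, and the remaining vectors $\beta/m$ form a bounded set for each $q$. Choose sections whose vectors form a basis of the span of this set, with at least half the supremum of the possible volumes. By Cramer's rule, every $\beta/m$ is a combination of them with coefficients in $[-2,2]$. On each of these sections, (6) gives $|\beta\cdot v|/m\le|D\hat G\,v|+|Dy\,v|$. $\square$

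### 6.2 Charts

A **chart** $(\mathfrak p,P,a)$ consists of a type, a map $P(q)\in\mathbb R^N$ and a scale. We require that $DP$, $Da$ and the inverse of $B=DP^TDP+Da^TDa$ are bounded. A pair $(q,y)$, with $y$ in a fixed ball of $\mathbb R^N$, is **admissible** if $x=P+ay\in\mathcal U$ and

$$DP^Ty+\tfrac12(|y|^2-1)\nabla a=0.\tag{7}$$

We also allow a chart to depend on a real parameter $c$. The type then lives on pairs $(q,c)$, but $c$ is held fixed in derivatives, along curves, and in $d_\Omega$. Sections 6.1 and 6.2 hold verbatim in this setting.

Put

$$J=DP+y\,Da,\qquad E=\sum_iy_iD^2P_i+\tfrac12(|y|^2-1)D^2a.$$

The matrix $E$ is symmetric. The entries of $DP$ and $Da$ give a gauge $R_0$ with $|Ev|\le R_0(v)$, so $aE=o(1)$. Equation (7) and its derivative yield

$$J^TJ=B,\qquad J^Tdy=-E\,dq.$$

Since $dx=J\,dq+a\,dy$, we get $J^Tdx=(B-aE)\,dq$. For fixed $x$, the $q$-derivative of the left side of (7) is the invertible matrix $-(B-aE)/a$. So continuous admissible coordinates of the analytic curve $x(t)$ are analytic in $t$.

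Let $g$ be the orthogonal projection of $a\nabla f$ onto $\ker J^T$, and define

$$H=|g|,\qquad\nu=H/a^2,\qquad w=-(B-aE)^{-1}J^T\nabla f.$$

The component of $dy$ orthogonal to $\ker J^T$ is $-JB^{-1}E\,dq$. Along admissible curves we therefore have

$$df=\alpha\cdot dq+g\cdot dy,\qquad\alpha=-(B-aE)B^{-1}(B-aE)w=-Bw+O(aR_0(w)).\tag{8}$$

Along the trajectory, the component of $\dot y$ in $\ker J^T$ is $-g/a^2$. Thus

$$\dot q=w,\qquad g\cdot\dot y=-H\nu,\qquad|\dot y|\lesssim\nu+R_0(w).\tag{9}$$

A **level** is a function $L(q)$, which we compare with the value of $f$. Put $v_L=-B^{-1}\nabla L$. By (5),

$$|v_L-v_{L'}|\lesssim|L-L'|/a.\tag{10}$$

**Lemma 6.3.** *The following hold at admissible pairs, along $\mathfrak p$.*

*(i) For each level $L$, $\ |w-v_L|\lesssim a(\nu+R_0(v_L))+|f-L|/a$.*

*(ii) For each level $L$ there is a gauge $R$ with $\frac d{dt}(f-L)\le-H(\nu-R(w))$ wherever $f=L$.*

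*(iii) There are levels $L_1<\dots<L_n$ with $\min_i|f-L_i|\lesssim H$. There are also a gauge $R$ and a bounded continuous $\Gamma(q,h)$, nondecreasing in $h$, such that off these levels*

$$\kappa:=H\,\partial_h\Gamma(q,f)\ge\tfrac12,\qquad\tfrac d{dt}\Gamma(q,f)\le-\kappa(\nu-R(w)).$$

*Proof.* Apply Lemma 6.2(i) to $f-L$ and use (8). This gives (i) with $R_0(w)$ in place of $R_0(v_L)$. The difference is absorbed because $aR_0(w-v_L)=o(|w-v_L|)$. Part (ii) follows from (9) and Lemma 6.2(ii) on the set $f=L$.

For (iii), let $\sigma(q,h)$ be the infimum of $H$ over the admissible $y$ with $f=h$. For fixed $q$, any section $y(h)$ of these sets satisfies $g\cdot y'=1$ where it is differentiable.

It follows that $\sigma(q,\cdot)$ has finitely many zeros. Otherwise, on some interval we could choose a family of sections with $H<\epsilon$, and so $|y'|>1/\epsilon$, for all $\epsilon>0$. This is impossible, since their coordinates are bounded and have a bounded number of monotone pieces.

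Where $\sigma>0$, choose $\hat y(q,h)$ with $f=h$ and $H\le2\sigma$. Choose $n\ge1$ levels that cut the $h$-axis into strips of two kinds. In the first kind, $f$ takes no value. In the second, $\hat y$ is analytic and its coordinates have first and second $h$-derivatives of constant sign. There $H|\partial_h\hat y|\ge\frac12$ at every admissible pair with $f=h$. A bounded convex or concave function has derivative $O(1/\delta)$ at distance $\delta$ from the ends of its interval. Hence $\min_i|f-L_i|\lesssim H$.

Finally put $\Gamma=\int_{-\infty}^h\|\partial_h\hat y\|_1$, with integrand zero on strips of the first kind. By the monotonicity of the coordinates, $\Gamma$ is bounded and semialgebraic, and $\kappa\ge\frac12$. Apply Lemma 6.2(ii) to $\Gamma(q,f)$, and use $1+\kappa\le3\kappa$ and (9). $\square$

### 6.3 Length in a Chart

Let $\Delta_i=L_{i+1}-L_i$. When $f$ lies in the middle third of this gap, $H\gtrsim\Delta_i$. There Lemma 6.2(ii) and (9) give

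$$\frac d{dt}\,\frac{f-L_i}{\Delta_i}\le-\frac H{\Delta_i}(\nu-R(w)).\tag{11}$$

Fix one gauge $R\ge R_0$ that serves both here and in Lemma 6.3(iii). Write $v_i=v_{L_i}$ and $\eta_i=R(v_i)$. By (5) and (10),

$$|\eta_i-\eta_j|=o(|L_i-L_j|/a^2).\tag{12}$$

Call gap $i$ **wide** if $a^2\eta_i=o(\Delta_i)$. Otherwise $\Delta_i\lesssim a^2\eta_i$. Given $s\in[\frac13,\frac23]$, place a **barrier** $L_i+s\Delta_i$ in each wide gap. The barriers divide the values of $f$ into **zones**. We label each zone by the index $i$ of one level $L_i$ inside it.

**Lemma 6.4.** *There is $\Omega\in\mathfrak p$ such that the following hold on every time interval on which $x$ has continuous admissible coordinates with $q\in\Omega$. Neither $\Omega$ nor the constants depend on $s$ or on the interval.*

*(i) For each barrier $M$, the function $f-M$ has negative derivative at its zeros. So each zone is visited at most once.*

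*(ii) During the visit to zone $i$, $\ |w-v_i|\lesssim a(\nu+\eta_i)$ and $\int(\nu+\eta_i)\,dt\lesssim1$.*

*(iii) $\int|\dot y|\,dt\lesssim1$.*

*Proof.* At the barrier in gap $i$ we have $\nu\gtrsim\Delta_i/a^2$, so $\eta_i=o(\nu)$. Lemma 6.3(i) gives $|w-v_i|\lesssim a\nu$, and hence $R(w)=o(\nu)$. Now (11) proves (i).

Consider zone $i$ and write $\eta=\eta_i$. By (12), the $\eta_j$ of its levels are all comparable, so these levels lie within $O(a^2\eta)$ of $L_i$. Thus $|f-L_i|\lesssim H+a^2\eta$ in the zone. Lemma 6.3(i) gives the first bound in (ii). For every gauge $\tilde R$ it follows that

$$\tilde R(w-v_i)=o(\nu+\eta).\tag{13}$$

In particular $R(w)\le\nu/2+2\eta$. We now truncate the slope of $\Gamma$, reading $1/0$ as $\infty$:

$$G(q,h)=\int_{-\infty}^h\min\Big(\partial_h\Gamma,\frac1{a^2\eta}\Big).$$

This function is bounded and continuous. It is semialgebraic, because the minimum switches only finitely often. We can write $G=\tilde G(q,\Gamma)$ with $\tilde G$ 1-Lipschitz in its last variable. Off finitely many exceptional levels all these functions are analytic, and Lemma 6.2(ii) bounds $|D_q\tilde G\,v|$ by a gauge $\tilde R(v)$. Lemma 6.3(iii) then gives

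$$\tfrac d{dt}G(q,f)\le-\min(\kappa,\nu/\eta)\,(\nu/2-2\eta)+\tilde R(w)\le-\nu/8+17\eta+\tilde R(w).$$

For the last step, the first term is at most $-\nu/8$ when $\nu\ge8\eta$, and at most $2\nu$ otherwise.

Enlarge $\tilde R$ so that it dominates $R$ and the gauges of Lemma 6.3(ii) for the exceptional levels. Put $\tilde\eta=\tilde R(v_i)$, and work on a compact time interval. If $f$ coincides with an exceptional level throughout, Lemma 6.3(ii) gives $\nu\le\tilde R(w)$. Otherwise, by analyticity, $f$ meets these levels finitely often and we can integrate the last display. In both cases (13) yields

$$\int\nu\lesssim1+\int\tilde\eta.$$

Each function $\psi$ in $\tilde R$ is bounded and satisfies $\dot\psi=D\psi\,v_i+o(\nu+\tilde\eta)$ by (13). Since $D\psi\,v_i$ has constant sign, integration gives

$$\int\tilde\eta\le O(1)+o(1)\int(\nu+\tilde\eta).$$

For small enough $\Omega$, the last two inequalities prove (ii). Part (iii) follows from (9) and (13) by summing over the zones. $\square$

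### 6.4 Finding a Chart

Let $\mathfrak q$ be a type on $\mathbb R^k$ and $\pi:\mathbb R^N\to\mathbb R^k$ a coordinate projection. Let $P$ be analytic on an open member of $\mathfrak q$, with $\pi P=id$ and $DP$ bounded. Call a quantity **small** if it is $o(d_D)$ for every $D\in\mathfrak q$.

**Lemma 6.5.** *Suppose that $\pi x\to\mathfrak q$ and that $\bar\rho=|x-P(\pi x)|$ is small. Then either $\bar\rho=0$ eventually, or there is a chart, with type $\mathfrak p$, in which $x$ eventually has continuous admissible coordinates with $q\to\mathfrak p$ and $a(q)=O(\bar\rho)$.*

*Proof.* **Coordinates.** Let $z(t)$ minimize $|x-P(z)|$, and let $\rho\le\bar\rho$ be the minimum. Every minimizer lies within $\bar\rho$ of $\pi x$. By Lemma 6.1, on that ball the Hessian of $\frac12|x-P|^2$ is $DP^TDP+o(1)\succ0$. So $z$ is unique and continuous, $z\to\mathfrak q$, and $DP^T(x-P(z))=0$.

Every small function $l>0$ has $Dl=o(1)$ by Lemma 6.1, and so defines a **ball chart** $(\mathfrak q,P,l)$. Fix $K\ge1$. At late times with $\rho\le Kl(z)$, consider

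$$\Phi(\zeta)=\tfrac12\,l(\zeta)(1+|y|^2),\qquad y=\frac{x-P(\zeta)}{l(\zeta)},\qquad|\zeta-z|\le3Kl(z).$$

On this ball $l(\zeta)=(1+o(1))l(z)$, so $\Phi$ is larger on the boundary than at the centre. Its gradient is minus the left side of (7), and its Hessian is $(J^TJ-lE)/l\succ0$. Its unique critical point $\zeta(t)$ therefore gives continuous admissible coordinates, with $\zeta\to\mathfrak q$.

We record two properties. First, $\zeta=z$ whenever $\rho=l(z)$. Second, the inequalities $\Phi(\zeta)\le\Phi(z)$ and $\rho\le l(\zeta)|y|$ give $|y|=\rho/l(z)+o(1)$.

**Comparison of radii.** Suppose $0<\limsup\rho/l(z)<\infty$ for some function $l>0$. Then $l$ is small, since each ratio $l/d_D$ has a limit along $\mathfrak q$. Lemma 6.4 in the ball chart shows that $y$ converges. Hence $\rho/l$ has a positive limit, and this chart proves the lemma.

Otherwise every function $l>0$ is either **upper**, meaning $\rho/l\to0$, or **lower**, meaning $\limsup\rho/l=\infty$. Each $d_D$ is upper, and every lower function is $o$ of every upper one. By cylindrical decomposition, the sets

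$$\{(z,r)\mid z\in D,\ l(z)<r<u(z)\},\qquad D\in\mathfrak q,\quad l\text{ lower or }0,\quad u\text{ upper},\tag{14}$$

generate a type $\mathfrak p$. Along it, $r$ is small, $l=o(r)$ and $r=o(u)$. By Lemma 6.1, each set (14) contains the ball of radius $r/2$ about $(z,r)$, along $\mathfrak p$. So $(\mathfrak p,P(z),r)$ is a chart, the **sphere chart**.

When $\rho>0$, the coordinates $q=(z,\rho)$ and $y=(x-P(z))/\rho$ are admissible. It remains to prove that $(z,\rho)\to\mathfrak p$, unless $\rho=0$ eventually.

**Case 1: there is no lower function.** We need only consider the case that $\rho=0$ frequently. Then $P\in\mathcal U$ along $\mathfrak q$. If $\nabla f$ is tangent to the graph along $\mathfrak q$, uniqueness of solutions gives $\rho=\bar\rho=0$ eventually.

Otherwise some coordinate of $x-P(\pi x)$ has nonzero derivative along the flow on a ball about $P(z)$, of semialgebraic radius $u(z)>0$. Since $u$ is upper, this coordinate is eventually strictly monotone. It cannot then vanish frequently, a contradiction.

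**Case 2: there are lower functions.** Suppose, for a contradiction, that $\rho\le l(z)$ frequently for a lower $l$. Take $\Omega$ from Lemma 6.4 for the sphere chart, so small that the order of the widths $\Delta_i$ is constant on it. After increasing $l$, we may assume that $\Omega$ contains a set (14) with this $l$. Put $\xi=\ln(r/l(z))$. Along the trajectory, $\xi$ frequently crosses each compact subinterval of $(0,\infty)$ in both directions.

Let $\mathfrak p'$ be the type generated by the sets $\{z\in D,\ c_0l<r<u\}$, where $D\in\mathfrak q$, $c_0$ is a constant and $l=o(u)$. It contains $\Omega$, and $(\mathfrak p',P,r)$ is a chart as before. From here on, limits and gauges refer to $\mathfrak p'$. The levels $L_i$, the zones and the barriers remain those of $\mathfrak p$.

*Step 1: two zones recur.* Put $\omega_i=D\xi\,v_i$. Call zone $i$ *falling* if $\omega_i<0$. Call it *rising* if $\omega_i>0$ and $\tilde R(v_i)=o(\omega_i)$ for every gauge $\tilde R$.

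Since $r|D\xi|\lesssim1$, in zone $i$ we have $\dot\xi=\omega_i+O(\nu+\eta_i)$. The error has bounded integral by Lemma 6.4. If $\omega_i>0$ but the zone is not rising, then $\omega_i\lesssim\tilde R(v_i)$ for some gauge. This too has bounded integral, because each function $\psi$ in $\tilde R$ satisfies $\dot\psi=D\psi\,v_i+O(\nu+\eta_i)$, with a first term of constant sign.

So within some member of $\mathfrak p'$, a visit to a zone can raise $\xi$ by more than a constant only if the zone is rising. It can lower $\xi$ by more than a constant only if the zone is falling. For large $c$ and any $c_1>c$, this member contains the annulus $cl\le r\le c_1l$ along $\mathfrak q$. A crossing of the annulus visits each zone at most once. Taking $c_1$ large shows that, for every $s$ and all large $c$, some rising zone and some falling zone are both visited frequently with $\rho\ge cl(z)$.

*Step 2: a barrier separates them.* Let $i$ be rising and $j$ falling. Some gap between $L_i$ and $L_j$ is wide. By (12), applied along $\mathfrak p$, the largest gap between them is also wide. Let $\Delta$ be its width, $M$ its barrier, and $\delta=\Delta/r^2$.

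By (10), the vectors $v_i$, $v_j$ and $v_M$ differ by $O(r\delta)$. Hence $0<\omega_i<\omega_i-\omega_j\lesssim\delta$. Since $i$ is rising,

$$|D\xi\,v_M|\lesssim\delta,\qquad\tilde R(v_M)=o(\delta)\ \text{ for every gauge }\tilde R.\tag{15}$$

*Step 3: the barrier extends to the ball.* Consider the ball chart with radius $a=cl$ and parameter $c$. Its type is $\mathfrak p'$, under the identification $r=cl$. Lemma 6.1 again shows that $a$ is a scale and $Da=o(1)$.

In this chart $M$ is a level. Let $v^\circ$ be its vector, regarded as an element of $\ker D\xi$. The form $B$ of the ball chart is the restriction to $\ker D\xi$ of that of the sphere chart. So $v^\circ$ is the $B$-orthogonal projection of $v_M$ onto $\ker D\xi$. Since $\partial_r\xi=1/r$, (15) gives $|v^\circ-v_M|\lesssim r\delta$. Thus $\tilde R(v^\circ)=o(\delta)$ for every gauge.

Let $L^\circ$ range over the levels of Lemma 6.3(iii) for the ball chart. Choose $s$ different from the finitely many limits of $(L^\circ-L_m)/\Delta_m$, over all $L^\circ$ and all gaps $m$. In the ball chart, $f=M$ then implies $H\gtrsim\Delta$, that is, $\nu\gtrsim\delta$. Lemma 6.3(i) gives $\tilde R(w)=o(\nu)$ there for every gauge. By Lemma 6.3(ii), $\frac d{dt}(f-M)<0$ where $f=M$, on some member of $\mathfrak p'$.

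Fix a constant $c>1$ large enough for Step 1, and so that this inequality holds along $\mathfrak q$ for all pairs $i,j$. For the pair that recurs in Step 1, define at late times

$$\phi(t)=\begin{cases}f(x)-M(z,\rho)&\text{if }\rho\ge cl(z),\\ f(x)-M(\zeta,cl(\zeta))&\text{if }\rho\le cl(z).\end{cases}$$

Both expressions are defined near any time with $\rho=cl(z)$, and they agree at that time because $\zeta=z$. Each has negative derivative at its zeros. So $\phi$ passes from positive to negative at every zero, and has at most one zero. But the two recurring zones lie on opposite sides of $M$, a contradiction. $\square$

### 6.5 Proof of Theorem 2.2

Write $\delta_Y=\min(1,dist(\cdot,Y))$, with $\delta_\emptyset=1$ and $\dim\emptyset=-1$. We prove the following statement by induction on $k<N$.

> $(I_k)$ Let $t_n\to T$, and let a set $O$ contain the open ball of radius $r_n>0$ about $x_n=x(t_n)$ for each $n$. If $\delta_Y(x_n)=O(r_n)$ for some $Y$ of dimension at most $k$, then $x$ eventually lies in $O$.

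For open $O$, the statement $(I_{N-1})$ with $Y=\partial O$ shows that $x$ eventually stays in $O$ if it visits $O$ frequently. This proves the theorem, since every semialgebraic set is a Boolean combination of open ones.

For the base case, apply Lemma 6.4 to the chart with $d=0$, $P=0$ and $a=1$. It shows that $x$ converges, which gives $(I_{-1})$.

Now let $k\ge0$. By $(I_{k-1})$, we may assume that

$$r_n=o(\delta_{Y'}(x_n))\quad\text{whenever }\dim Y'<k.\tag{16}$$

Up to a set of dimension less than $k$, the set $Y$ is a finite union of analytic graphs $P(D_0)$, with $D_0\subseteq\mathbb R^k$ open, $\pi P=id$ and $DP$ bounded. To see this, project onto the coordinates of a largest minor of the tangent space and decompose. By (16), after passing to a subsequence, one graph contains points $P(z_n)=x_n+O(r_n)$.

Let $Z\supseteq\partial D_0$ be closed and nowhere dense. The set $Y'=\overline{P(D_0)}\cap\pi^{-1}(Z)$ has dimension less than $k$. Lifting a shortest segment from $z_n$ to $Z$ gives $\delta_{Y'}(P(z_n))=O(\delta_Z(z_n))$. With (16), this yields

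$$\delta_{Y'}(x_n)=O(\delta_Z(z_n)),\qquad r_n=o(\delta_Z(z_n)).\tag{17}$$

Let $D$ contain infinitely many $z_n$, let $\epsilon>0$, and take $Z=\partial D_0\cup\partial D$. Consider

$$O'=\{x\mid\pi x\in D\cap D_0,\ |x-P(\pi x)|<\epsilon\,\delta_Z(\pi x)\}.$$

For those $n$, the set $O'$ contains a ball about $P(z_n)$ whose radius is a fixed multiple of $\delta_Z(z_n)$. By (17), the same holds about $x_n$ for large $n$. So $(I_{k-1})$ shows that $x$ eventually lies in $O'$.

Every subset of $\mathbb R^k$ or its complement can serve as $D$, and by (17) no nowhere dense set can. Hence $\pi x$ tends to a type $\mathfrak q$, and $\bar\rho=|x-P(\pi x)|$ is small. Moreover $\bar\rho(t_n)=O(r_n)$.

Apply Lemma 6.5. If $x=P(\pi x)$ eventually, the condition $P(\pi x)\in O$ holds frequently, and therefore eventually.

Otherwise $x=P(q)+a(q)y$ with $q\to\mathfrak p$ and $a=O(\bar\rho)$. By Lemma 6.4, $y$ has a limit $y_\infty$. The point $\hat x(q)=P(q)+a(q)y_\infty$ satisfies $|x-\hat x|=o(a)$. At the times $t_n$ we have $a=O(r_n)$, so for some $\epsilon>0$ and all large $n$, the ball of radius $\epsilon a$ about $\hat x$ lies in $O$. This is a semialgebraic condition on $q$. It holds frequently, and therefore eventually. Hence $x$ eventually lies in $O$. $\square$
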